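# Read-Once Formulas Are Not Learnable by Short Programs Unless R = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the hypothesis of a polynomial-time learner must be when it may use any representation that can be evaluated in polynomial time. Assuming only R ≠ NP, we prove the following for all constants $c,\gamma>0$. (a) Read-once formulas with $s$ leaves over $N$ variables cannot be learned, even weakly, by programs of length $s^cN^{1-\gamma}$. (b) Read-once formulas over $N$ variables cannot be learned, even weakly, by programs of length $N^{2-\gamma}$. (c) Given $m$ examples consistent with a read-once formula of $m^\gamma$ leaves, no polynomial-time algorithm can be guaranteed to find a consistent program of length $m-2\log m$. The exponents 1 and 2 in (a) and (b) are the best obtainable by the kind of reduction used here, unless the polynomial hierarchy collapses.

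**Categories and Subject Descriptors:** F.1.3 [Computation by Abstract Devices]: Complexity Classes; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Additional Key Words and Phrases:** Description length, read-once formulas, representation-independent hardness, weak learning

## 1. *Introduction*

Pitt and Valiant [23] proved that several simple concept classes are not learnable unless R = NP. One of them is the class of *μ-formulas*, in which no variable occurs twice. Their proofs require the learner to express its hypothesis in a prescribed form, and they observed that a change of representation can remove the difficulty. They also pointed out that a hypothesis polynomially larger than the target may be of little use to a person who must understand it.

This raises the question of whether *some* representation permits efficient learning with concise hypotheses. We show that for μ-formulas none does, under the original assumption R ≠ NP.

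Formulas are built from AND and OR gates with literals at the leaves, and their *size* is the number of leaves. As in [23], a learner draws from unknown distributions $D^+$ and $D^-$, supported on the positive and negative examples of a target over $N$ variables. Logarithms are to base 2, and $\gamma$ always lies in $(0,1)$.

*Definition* 1.1. A *representation* is a function $U(w,\xi)\in\{0,1\}$ of a binary string $w$, called the *program*, and an example $\xi$. It is *feasible* if it is computable in polynomial time. The *advantage* of $w$ is
$$\Pr_{\xi\sim D^+}[U(w,\xi)=1]-\Pr_{\xi\sim D^-}[U(w,\xi)=1].$$

Formulas, circuits, automata, and programs in any ordinary language run under a fixed polynomial clock all give feasible representations.

*Definition* 1.2. μ-formulas are *weakly learnable with length* $\ell(s,N)$ if there are a feasible $U$, a constant $a$, and a randomized algorithm with the following property. The algorithm receives $N$, a bound $s\le N$ on the size of the target, and access to $D^+$ and $D^-$. It runs in time polynomial in $N$. With probability at least $2/3$ it outputs a program of length at most $\ell(s,N)$ and advantage at least $N^{-a}$.

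Our main results are that, unless R = NP, μ-formulas are weakly learnable neither with length $s^cN^{1-\gamma}$ (Corollary 4.3) nor with length $N^{2-\gamma}$ (Corollary 5.4). The first bound exceeds every fixed polynomial in the size of the target. Both results hold already for monotone targets.

We do not prove that R ≠ NP excludes hypotheses of length $N^c$ for every $c$. That conclusion is known under cryptographic assumptions [15, 16].

Section 2 reviews earlier work. Section 3 proves a gap theorem for sparse solutions of linear systems. Sections 4 and 5 turn this gap into the two learning bounds. Section 6 shows that reductions of our kind cannot improve the exponents unless the polynomial hierarchy collapses, and Section 7 lists open problems.

## 2. *Previous Work*

Most worst-case hardness results for learning restrict the form of the hypothesis. This is true of [23], of the results on DNF and halfspaces in [1] and [17], and of the recent results on monotone circuits in [9]. Pitt and Warmuth [24] showed that the smallest finite automaton consistent with a sample cannot be approximated within any polynomial unless P = NP. Their theorem allows several specific forms of output. Kearns and Valiant [16] allowed any feasible output, but needed cryptographic assumptions.

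There are known obstacles to doing this from NP-hardness alone [3, 19]. The closest earlier result is due to Hirahara [13]. He proved that learning by arbitrary programs is NP-hard under randomized reductions when the hypothesis may exceed the target by a factor $n^{1/(\log\log n)^{O(1)}}$. Hirahara and Nanashima [14] located a sharp threshold for a related approximation problem, measured by the advice needed to draw one example. As far as we know, no earlier result based on R ≠ NP separates size $s$ from length $s^c$ for every $c$, or gives a nearly quadratic bound, for arbitrary programs.

Our reductions use the framework of [13]: share the label among many parties, and mask each share with a private key. Section 5 also follows [13] in using the designs and hybrid argument of Nisan and Wigderson [20]. Making a formula read-once by copying its variables is due to Kearns, Li, Pitt, and Valiant [15].

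To obtain our bounds from this framework, we need a very large gap for linear systems. The classical hardness result for that problem is [4]. Polynomial approximation factors were announced by OpenAI [21], using power sums and Hankel matrices. Low-rank moment matrices are also used in [10]. Section 3 combines the moment approach with the correlated powers of Parvaresh and Vardy [22] (see also [11]). We prove the version we need in full, and claim no priority for its consequences in coding theory.

The argument of Section 6 uses sample compression for partial concepts, as in [2]. It is in the spirit of the limitations in [3] and [14].

## 3. *Sparse Solutions of Linear Systems*

All of our reductions start from the following NP-complete problem.

*Instance.* A system $\varphi$ of equations $Q(y_1,\dots,y_\nu)=0$ of degree at most two over $\mathbb F_2$.

*Question.* Does $\varphi$ have a solution?

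By adding unused variables we may assume that $\nu$ is as large as needed and that $|\varphi|$ is polynomial in $\nu$. We also include the equations $y_k^2+y_k=0$. Every solution over an extension field is then Boolean. The *weight* of a binary vector is its number of ones.

**THEOREM 3.1.** *For every $\delta>0$ there is a deterministic polynomial-time map from $\varphi$ to a system $Ax=b$ over $\mathbb F_2$, with $b\ne0$ and $n\ge\nu$ unknowns, such that:*

1. *if $\varphi$ is satisfiable, some solution has weight at most $n^\delta$;*
2. *if $\varphi$ is unsatisfiable, no solution has weight at most $n^{1-\delta}$.*

The idea is to encode an assignment as a field element $a$ and consider the large matrix $(a^{j+j'})$. Interpolation expresses this matrix as a sum of very few rank-one matrices from a fixed list. Conversely, any short sum has low rank. Low rank forces a linear recurrence, and a root of the recurrence gives an assignment.

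**PROOF.** Fix a large integer constant $t$, and put
$$h=\nu^t,\qquad \Delta=h^t,\qquad r=\lfloor\Delta/2\rfloor .$$
Let $q$ be the least power of two with $q\ge2th\nu$. Let $E=\mathbb F_q(\zeta)$ have degree $\nu$ over $\mathbb F_q$, so that $|E|=2^B$ with $B=\nu\log q$. These fields can be constructed in polynomial time [26]. For $\nu\ge t$ we have $2^B\ge r$.

Lagrange interpolation gives elements $\omega_p\in E$ such that
$$P(\zeta)=\sum_{p\in\mathbb F_q}\omega_pP(p)\qquad\text{whenever }\deg P<q. \tag{1}$$

Choose $\theta_1,\dots,\theta_\nu\in E$ linearly independent over $\mathbb F_2$, and define
$$Y_k(Z)=\sum_{i=B}^{2B-1}\theta_k^{2^i}Z^{2^i}.$$
For $a\in E$, the value $Y_k(a)$ is the trace of $\theta_ka$. Hence $a\mapsto(Y_1(a),\dots,Y_\nu(a))$ maps $E$ onto $\mathbb F_2^\nu$.

Let $\mathcal I$ be the collection of multisets of at most two elements of $\{B,\dots,2B-1\}$. For $I\in\mathcal I$ put $e(I)=\sum_{i\in I}2^i$, and write $I+i$ for $I$ with one more copy of $i$. Expanding each equation $Q$ of $\varphi$ gives coefficients $c_{Q,I}\in E$ with
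$$Q(Y_1(Z),\dots,Y_\nu(Z))=\sum_{I\in\mathcal I}c_{Q,I}Z^{e(I)}. \tag{2}$$

A *block* is a pair $(i,I)$ with $0\le i<2B$ and $I\in\mathcal I$. Each block has a binary unknown $x_{i,I,p,\beta}$ for every $p\in\mathbb F_q$ and every $\beta=(\beta_0,\dots,\beta_t)\in\mathbb F_q^{t+1}$.

For $0\le j<\Delta$, let $j_0,\dots,j_{t-1}$ be the digits of $j$ in base $h$. With the convention $0^0=1$, define for $0\le j,j'<\Delta$
$$H_{i,I}[j,j']=\sum_{p,\beta}x_{i,I,p,\beta}\;\omega_p\,\beta_t\prod_{l<t}\beta_l^{\,j_l+j'_l},
\qquad M_{i,I}(j)=H_{i,I}[j,0].$$
These are linear forms in the unknowns. We impose the following equations.

- **(C1)** $H_{i,I}[j,j']=M_{i,I}(j+j')$, for $j+j'<\Delta$.
- **(C2)** $M_{i+1,I}(j)=M_{i,I}(2j)$, for $j<r$ and $i<2B-1$.
- **(C3)** $M_{i,I+i}(j)=M_{i,I}(j+1)$, for $j<r$, $B\le i<2B$, and $|I|\le1$.
- **(C4)** $\sum_Ic_{Q,I}M_{0,I}(j)=0$, for $j<r$ and every $Q$.
- **(C5)** $M_{0,\emptyset}(0)=1$.

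Each equation over $E$ amounts to $B$ equations over $\mathbb F_2$. Together these form $Ax=b$. The system has polynomial size, and $b\neq0$ by (C5).

**CLAIM 3.2.** *If $\varphi$ is satisfiable, some solution has exactly $q$ ones in each block.*

**PROOF OF CLAIM.** Choose $a\in E$ such that $(Y_k(a))_k$ satisfies $\varphi$. For the block $(i,I)$, choose polynomials $P_0,\dots,P_t$ over $\mathbb F_q$, of degree less than $\nu$, with
$$P_l(\zeta)=a^{2^ih^l}\quad(l<t),\qquad P_t(\zeta)=a^{e(I)}.$$
Set $x_{i,I,p,\beta}=1$ exactly when $\beta=(P_0(p),\dots,P_t(p))$.

The polynomial $P_t\prod_{l<t}P_l^{\,j_l+j'_l}$ has degree less than $2th\nu\le q$. By (1),
$$H_{i,I}[j,j']=a^{e(I)+2^i(j+j')}.$$
Equations (C1), (C2), (C3), and (C5) follow at once, and (C4) follows from (2). □

**CLAIM 3.3.** *If some solution has weight at most $r$, then $\varphi$ is satisfiable.*

**PROOF OF CLAIM.** Let $r_{i,I}$ be the weight of the solution in block $(i,I)$. Each unknown equal to one contributes a matrix of rank at most one to $H_{i,I}$. So the first $r_{i,I}+1$ columns of $H_{i,I}$ are linearly dependent.

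By (C1), the sequence $M_{i,I}(0),\dots,M_{i,I}(\Delta-1)$ therefore satisfies a monic linear recurrence. Its characteristic polynomial $\pi_{i,I}$ has degree at most $r_{i,I}$. Continue the sequence by this recurrence, and let $\bar E$ be the algebraic closure of $E$. We obtain a linear functional $L_{i,I}:\bar E[Z]\to\bar E$ that vanishes on all multiples of $\pi_{i,I}$ and satisfies $L_{i,I}(Z^j)=M_{i,I}(j)$ for $j<\Delta$.

We first show that, for every polynomial $f$,
$$L_{i+1,I}(f)=L_{i,I}(f(Z^2)),\qquad
L_{i,I+i}(f)=L_{i,I}(Zf),\qquad
\sum_Ic_{Q,I}L_{0,I}(f)=0, \tag{3}$$
with indices as in (C2)–(C4).

The functional $f\mapsto L_{i,I}(Zf)$ vanishes on multiples of $\pi_{i,I}$. In characteristic two, $\pi_{i,I}(Z)^2=\tilde\pi(Z^2)$ for a monic $\tilde\pi$ of the same degree as $\pi_{i,I}$. The functional $f\mapsto L_{i,I}(f(Z^2))$ vanishes on multiples of $\tilde\pi$.

The terms of each identity in (3) come from distinct blocks. Taking the product of their polynomials, we see that the difference of the two sides vanishes on all multiples of a monic polynomial of degree at most $r$. By (C2)–(C4) it also vanishes on $1,Z,\dots,Z^{r-1}$. Hence it is zero, which proves (3).

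Write $L_I=L_{0,I}$. The first identity gives $L_{i,I}(f)=L_I(f(Z^{2^i}))$. The second then gives
$$L_{I+i}(g)=L_I(Z^{2^i}g)\qquad\text{for all }g\in\bar E[Z^{2^i}].$$
Removing the elements of $I$ one at a time, the larger first, we get
$$L_I(g)=L_\emptyset(Z^{e(I)}g)\qquad\text{for all }I\in\mathcal I,\ g\in\bar E[Z^{2^{2B}}]. \tag{4}$$

Let $\pi=\pi_{0,\emptyset}$. It is not constant, since $L_\emptyset(1)=1$. By the Chinese remainder theorem, $1$ is congruent modulo $\pi$ to a sum of idempotents $\varepsilon_\alpha$, one for each root $\alpha$ of $\pi$. They satisfy $(Z-\alpha)^r\varepsilon_\alpha\equiv0$. Choose $\alpha$ with $L_\emptyset(\varepsilon_\alpha)\ne0$.

Put $g=\varepsilon_\alpha^{\,2^{2B}}$. Then $g\in\bar E[Z^{2^{2B}}]$ and $g\equiv\varepsilon_\alpha\pmod\pi$. For $i\ge B$ we have $2^i\ge r$, so
$$(Z^{2^i}-\alpha^{2^i})\,g=(Z-\alpha)^{2^i}g\equiv0\pmod\pi .$$
By (4), $L_I(g)=\alpha^{e(I)}L_\emptyset(\varepsilon_\alpha)$ for every $I$. The last identity in (3) now gives $\sum_Ic_{Q,I}\alpha^{e(I)}=0$.

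By (2), the values $Y_k(\alpha)$ satisfy every equation of $\varphi$. These include $y_k^2+y_k=0$, so the solution is Boolean. □

It remains to compare parameters. For large $\nu$ there are at most $\nu^4$ blocks, and $\nu^t\le q\le\nu^{t+2}$. Thus
$$\nu^{t^2}\le n\le\nu^{(t+2)^2+4}.$$
The weight in Claim 3.2 is at most $\nu^{t+6}$, while $r\ge\nu^{t^2-1}$. The theorem follows once $t$ is large enough in terms of $\delta$. □

## 4. *Small Targets and Long Hypotheses*

### 4.1 SHARING THE LABEL

Take the system of Theorem 3.1, and put $k=\lfloor n^\delta\rfloor$ and $K=\lfloor n^{1-\delta}\rfloor$. Choose a uniformly random binary vector $y$ indexed by the rows of $A$. Define the *label* $\sigma=y\cdot b$ and the vector of *shares* $v=A^{\mathsf T}y$. The label is uniform, and for each $x\in\mathbb F_2^n$,
$$\mathbf E_y(-1)^{\sigma+x\cdot v}=\begin{cases}1&\text{if }Ax=b,\\0&\text{otherwise.}\end{cases} \tag{5}$$

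If $\varphi$ is satisfiable, $\sigma$ is therefore the parity of at most $k$ fixed shares. If $\varphi$ is unsatisfiable, any $K$ shares are jointly independent of $\sigma$.

Our examples are randomized encodings of $v$. The distributions $D^+$ and $D^-$ are obtained by conditioning on $\sigma=1$ and $\sigma=0$, and both can be sampled in polynomial time. If $g(\xi)=(-1)^{U(w,\xi)}$, the advantage of $w$ equals $\mathbf E[(-1)^\sigma g(\xi)]$.

We use two standard constructions.

- The parity of $l$ inputs has a formula of size at most $4l^2$.
- Suppose each variable has a known bound on its number of occurrences in a formula. Supply that many copies of the variable and of its negation, and assign distinct copies to distinct leaves. The result is a monotone μ-formula [15].

We call the second step *copying*. It depends only on the bounds, not on the formula. A program for the copied examples defines a function of the original examples, so it suffices to analyze the latter.

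**THEOREM 4.1.** *For every $\gamma$ there is a randomized polynomial-time map from $\varphi$ to samplers for distributions $D^+,D^-$ on $\{0,1\}^N$, with $N\ge\nu$, such that:*

1. *If $\varphi$ is satisfiable, the distributions are always consistent with a monotone μ-formula of size at most $N^\gamma$.*
2. *If $\varphi$ is unsatisfiable, then for every representation $U$, feasible or not, with probability $1-o(1)$ all programs of length at most $N^{1-\gamma}$ have advantage at most $2^{-N^{1-\gamma}}$.*
3. *If $\varphi$ is unsatisfiable, all formulas of size at most $N^{2-\gamma}$ have advantage $N^{-\omega(1)}$.*

**PROOF.** Take $\delta=\gamma/11$ and $\lambda=\lceil\log n\rceil+5$. The reduction chooses independent uniform *keys* $\kappa_1,\dots,\kappa_n\in\mathbb F_2^\lambda$.

To draw an example, generate $\sigma$ and $v$, and choose independent uniform $z_1,\dots,z_n\in\mathbb F_2^\lambda$. Output $(z,u)$, where
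$$u_i=v_i+\kappa_i\cdot z_i .$$

If $x$ is a solution of weight at most $k$, then
$$\sigma=\sum_{i:\,x_i=1}(u_i+\kappa_i\cdot z_i).$$
This is a parity of at most $k(\lambda+1)$ bits of the example. It has a formula of size at most $s=4k^2(\lambda+1)^2$. Copying gives $N=2sn(\lambda+1)$ variables. For large $n$,
$$s\le n^{3\delta},\qquad n\le N\le n^{1+3\delta},\qquad K\ge N^{1-5\delta}. \tag{6}$$
This proves part 1.

Now let $\varphi$ be unsatisfiable, and fix a function $g(z,u)$ with values $\pm1$. Expand $g(z,u)=\sum_x\hat g_z(x)(-1)^{x\cdot u}$. By (5), the advantage of $g$ is $\mathbf E_zG_z(\kappa)$, where
$$G_z(\kappa)=\mathbf E_y[(-1)^\sigma g(z,u)]
=\sum_{x:\,Ax=b}\hat g_z(x)\,(-1)^{\sum_ix_i\,\kappa_i\cdot z_i}. \tag{7}$$
Clearly $|G_z(\kappa)|\le1$.

Let $z$ and $z'$ be independent. The average $\mathbf E_\kappa[G_zG_{z'}]$ is zero unless there are solutions $x,x'$ with $x_iz_i=x'_iz'_i$ for all $i$. Every solution has weight greater than $K$. So this requires at least $K$ indices with $z_i\in\{0,z'_i\}$, an event of probability at most $n^K2^{(1-\lambda)K}\le2^{-4K}$. Consequently
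$$\mathbf E_\kappa\big[(\mathbf E_zG_z(\kappa))^2\big]\le2^{-4K}.$$

By Markov's inequality, the advantage of $g$ exceeds $2^{-K}$ with probability at most $2^{-2K}$. There are fewer than $2^{K+1}$ programs of length at most $K$. Hence, except with probability $2^{1-K}$,
$$\text{every program of length at most $K$ has advantage at most }2^{-K}. \tag{8}$$
With (6), this proves part 2.

For part 3 we use the following known fact. A formula of size $S$, viewed as a $\pm1$-valued function, is approximated within $\eta<1/2$ at every Boolean point by a real polynomial of degree $O(\sqrt S\log(1/\eta))$. This follows from the $O(\sqrt S)$ quantum query bound [25], error reduction, and the polynomial method [6].

Take $\eta=2^{-\log^2n}$. If $S\le N^{2-\gamma}$, then by (6) the degree is at most $K$ for large $n$. For fixed $z$, the Fourier expansion of the polynomial in $u$ involves no solution of $Ax=b$. By (5) its correlation with $(-1)^\sigma$ is zero. So the formula has advantage at most $\eta$. □

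### 4.2 CONSEQUENCES FOR LEARNING

**LEMMA 4.2.** *Suppose a randomized polynomial-time map sends $\varphi$ to samplers for $D^+,D^-$ over $N\ge\nu$ variables, with the following properties.*

- *For satisfiable $\varphi$, the distributions are consistent with a μ-formula of size at most $s$.*
- *For unsatisfiable $\varphi$, with probability $1-o(1)$ all hypotheses in a class $G$ have advantage $N^{-\omega(1)}$.*

*Suppose also that $s$ is computable, and that hypotheses in $G$ can be recognized and evaluated, in polynomial time. If μ-formulas of size $s$ can be weakly learned with hypotheses in $G$, then R = NP.*

**PROOF.** Run the learner on the samplers for its allotted time. Reject unless it returns a member of $G$. Otherwise use fresh examples to estimate the advantage within $N^{-a}/4$, with failure probability $o(1)$. Accept if the estimate is at least $N^{-a}/2$.

Satisfiable instances are accepted with probability at least $2/3-o(1)$, and unsatisfiable ones with probability $o(1)$. Thus NP ⊆ BPP, which implies R = NP [18]. □

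**COROLLARY 4.3.** *Unless R = NP, the following hold for all $c>0$ and all $\gamma$.*

- *μ-formulas are not weakly learnable with length $s^cN^{1-\gamma}$.*
- *μ-formulas are not weakly learnable by formulas of size $s^cN^{2-\gamma}$.*

**PROOF.** Apply Theorem 4.1 with $\gamma/(c+1)$ in place of $\gamma$, and then Lemma 4.2. □

### 4.3 FINDING A CONSISTENT PROGRAM

The same construction gives a gap for explicit samples. Either the labels have a very small explanation, or they are essentially incompressible.

**THEOREM 4.4.** *For every $\gamma$ there is a randomized polynomial-time map from $\varphi$ to $m$ labeled examples, over at most $m^{1+\gamma}$ variables, such that:*

1. *if $\varphi$ is satisfiable, the sample is always consistent with a monotone μ-formula of size at most $m^\gamma$;*
2. *if $\varphi$ is unsatisfiable, then for every representation, with probability $1-o(1)$ no program of length at most $m-2\log m$ is consistent with the sample.*

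**PROOF.** Use the construction of Theorem 4.1, and draw $m=K$ independent examples with uniform labels. The size bounds follow from (6) and $K=\lfloor n^{1-\delta}\rfloor$.

When (8) holds, a program of length at most $m$ is consistent with probability at most
$$2^{-m}(1+2^{-m})^m\le2^{1-m}.$$
A union bound over programs of length at most $m-2\log m$ gives $4/m^2$. □

In a feasible representation consistency can be checked. Hence, unless R = NP, no randomized polynomial-time algorithm finds a program of this length whenever the formula in part 1 exists.

**COROLLARY 4.5.** *Let $\mathrm{opt}$ be the least size of a μ-formula consistent with a sample of $m$ examples. Unless R = NP, for no $c$, $\gamma$, and feasible representation can a randomized polynomial-time algorithm find a consistent program of length at most $\mathrm{opt}^c\,m^{1-\gamma}$. The same holds if $\mathrm{opt}$ refers to formulas, to circuits, or to deterministic finite automata over $\{0,1\}$.*

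**PROOF.** We may assume $c\ge1$. For the first three classes, apply Theorem 4.4 with $\gamma/(2c)$ in place of $\gamma$.

For automata, omit the copying step. Encode an example by listing the positions of its ones in binary words of a fixed length. An automaton can test each word against a trie of the at most $k(\lambda+1)$ relevant positions, while keeping one parity bit. It has $O(k\lambda\log n)$ states, so the same gap applies. □

Corollary 4.5 allows no additional factor polynomial in the length of an example. The Occam algorithms of [7], in their usual formulation, do allow such a factor.

## 5. *Programs of Subquadratic Length*

In Section 4, a successful program must in effect know about $K$ keys, while the target knows only $k$. We now make each key a table of about $n$ bits. Giving each table its own address variables would require too many copies. We therefore draw all addresses from a few shared seeds.

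**THEOREM 5.1.** *For every $\gamma$ there is a randomized polynomial-time map from $\varphi$ to samplers for distributions $D^+,D^-$ on $\{0,1\}^N$, with $N\ge\nu$, such that:*

1. *if $\varphi$ is satisfiable, the distributions are always consistent with a monotone μ-formula;*
2. *if $\varphi$ is unsatisfiable, then for every representation, with probability $1-o(1)$ all programs of length at most $N^{2-\gamma}$ have advantage $N^{-\omega(1)}$.*

**PROOF.** Use the shares of Section 4.1 with $\delta=\gamma/9$. Put
$$d=\lceil(1+\delta)\log n\rceil,\qquad \Lambda=2^d,\qquad J=\lceil\log^2n\rceil,\qquad e=\lceil\log n/\log d\rceil .$$

Take a field whose size lies between $d$ and $2d$, and choose $n$ distinct polynomials over it of degree less than $e$. Let $S_1,\dots,S_n$ be their graphs over $d$ fixed points. These are $d$-element subsets of a universe $\Omega$ of size at most $2d^2$. Any two share fewer than $e$ elements, and $2^e=n^{o(1)}$.

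The reduction chooses independent uniform tables $T_1,\dots,T_n:\{0,1\}^d\to\{0,1\}$. To draw an example, generate $\sigma$ and $v$, and choose independent uniform seeds $z^1,\dots,z^J\in\{0,1\}^\Omega$. Output $(z,u)$, where
$$u_i=v_i+\sum_{j=1}^JT_i(z^j|_{S_i}).$$

Suppose $\varphi$ is satisfiable. Then $\sigma$ is a parity of at most $k(J+1)$ quantities, each a bit $u_i$ or a table entry. The parity has a formula of size at most $s_0=4k^2(J+1)^2$. A table or its negation has a formula of size at most $2\Lambda$, by expansion on one variable at a time.

In the resulting formula each $u_i$ occurs at most $s_0$ times, and each seed bit at most $2\Lambda s_0$ times. Copying gives a monotone μ-formula over $N$ variables, where for large $n$
$$n\le N=2ns_0+4J|\Omega|\Lambda s_0\le n^{1+4\delta}.$$
This proves part 1. Since $K\Lambda/4\ge n^2/8\ge N^{2-\gamma}$, it suffices to prove part 2 for programs of length at most $K\Lambda/4$.

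For a table $T$ and $a=(a_1,\dots,a_J)\in(\{0,1\}^d)^J$, let $\chi_T(a)=(-1)^{\sum_jT(a_j)}$. Inner products below are averages over $a$. Put $\tau=(15/16)^J$ and $\eta=\sqrt{2\tau}$, so that $\eta=n^{-\omega(1)}$.

**CLAIM 5.2.** *For large $n$ and every $\pm1$-valued function $\psi$, at most $2^{\Lambda/4}$ tables $T$ satisfy $|\langle\psi,\chi_T\rangle|\ge\eta$.*

**PROOF OF CLAIM.** If $T$ and $T'$ have relative Hamming distance $\rho$, then $\langle\chi_T,\chi_{T'}\rangle=(1-2\rho)^J$.

Among the tables in question, choose a maximal family whose pairwise distances lie in $[1/32,31/32]$. Suppose it has $l$ members. Add their functions $\chi_T$, with signs chosen so that each correlates positively with $\psi$. The Cauchy–Schwarz inequality gives $l^2\eta^2\le l+l^2\tau$, so $l\le1/\tau$.

By maximality, every table in question is within distance $1/32$ of a member of the family or of its complement. A Hamming ball of that radius has at most $2^{0.21\Lambda}$ elements. The total is at most $(2/\tau)2^{0.21\Lambda}\le2^{\Lambda/4}$. □

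Fix a $\pm1$-valued function $g(z,u)$ and an index $i$. Let $\Psi_i$ consist of the functions of $a=(z^j|_{S_i})_{j\le J}$ that can be obtained from $g$ as follows.

- Fix all seed bits outside $S_i$.
- Fix $u_i$ to a constant.
- Replace each $u_{i'}$, $i'\ne i$, by a sum over $j$ of arbitrary Boolean functions of $z^j|_{S_i\cap S_{i'}}$.

For large $n$,
$$\log|\Psi_i|\le2d^2J+1+nJ2^e\le\Lambda/4 .$$
The family $\Psi_i$ does not depend on the tables chosen by the reduction.

Call $i$ *exposed* for $g$ if $|\langle\psi,\chi_{T_i}\rangle|\ge\eta$ for some $\psi\in\Psi_i$. By Claim 5.2 this has probability at most $2^{-\Lambda/2}$, independently for different $i$. So the probability that some program of length at most $K\Lambda/4$ has more than $K$ exposed indices is at most
$$2^{K\Lambda/4+1}\cdot2^n\cdot2^{-K\Lambda/2}=o(1).$$

**CLAIM 5.3.** *If $\varphi$ is unsatisfiable and at most $K$ indices are exposed for $g$, then $g$ has advantage at most $n\eta$.*

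**PROOF OF CLAIM.** Replace the bits $u_i$ at unexposed indices, one at a time, by fresh uniform bits.

Consider the step for index $i$. Condition on $y$, on the fresh bits already introduced, and on the seed bits outside $S_i$. Setting $u_i$ to 0 or 1 now turns $g$ into functions $\psi_0,\psi_1\in\Psi_i$. The value of $g$ at the true $u_i$, minus its average over a fresh bit, is
$$\tfrac12(-1)^{v_i}\chi_{T_i}(a)\big(\psi_0(a)-\psi_1(a)\big).$$
Since $i$ is unexposed, the average of this expression over $a$ has absolute value less than $\eta$. The label is fixed by the conditioning. Hence each step changes $\mathbf E[(-1)^\sigma g]$ by at most $\eta$.

After all replacements, the input of $g$ depends on $y$ only through at most $K$ shares. It is therefore independent of $\sigma$, and the correlation is zero. □

Since $n\eta=N^{-\omega(1)}$, this completes the proof of Theorem 5.1. □

**COROLLARY 5.4.** *Unless R = NP, μ-formulas are not weakly learnable with length $N^{2-\gamma}$, for any $\gamma$. In particular, they are not weakly learnable by any of the following:*

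- *formulas in which each variable occurs at most $N^{1-\gamma}$ times;*
- *circuits of fan-in two with $N^{2-\gamma}$ gates;*
- *branching programs with $N^{2-\gamma}$ nodes.*

**PROOF.** Apply Theorem 5.1 and Lemma 4.2. Each listed hypothesis has a description of $O(N^{2-\gamma}\log N)\le N^{2-\gamma/2}$ bits. □

This also bears on the *heuristic* learning of [23]. There the hypothesis must accept a fraction $h(N)$ of the positive examples and less than a fraction $\epsilon$ of the negative ones. Taking $\epsilon=h(N)/3$ gives advantage at least $2h(N)/3$. So, unless R = NP, μ-formulas are not $N^{-c}$-heuristically learnable by feasible programs of length $N^{2-\gamma}$. Theorem 6.2 of [23] covers much smaller $h$, but requires a μ-formula as output and forbids false positives.

## 6. *Limits of the Method*

Our reductions never use the feasibility of the representation when $\varphi$ is unsatisfiable. We now show that reductions with this property are unlikely to give larger exponents.

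*Definition* 6.1. A *blind $(s,\ell)$-reduction* is a randomized polynomial-time map from $\varphi$ to $m\ge2$ labeled examples over $N\ge2$ variables. The numbers $m,N,s$ are polynomially bounded and computable from $\varphi$ in polynomial time. We require that:

1. if $\varphi$ is satisfiable, every possible output is consistent with a formula of size at most $s$;
2. if $\varphi$ is unsatisfiable, then for every representation, some possible output is consistent with no program of length at most $\ell$.

Theorem 4.4 gives blind reductions with $s\le N^\gamma$ and $\ell\ge N^{1-\gamma}$, for every $\gamma$.

Theorem 5.1 gives blind reductions with $s=N$ and $\ell=N^{2-\gamma}$. To see this, draw $m=N^2$ examples with uniform labels. A program of negligible advantage fits them with probability at most $(2/3)^m$, and a union bound applies.

In both cases $\ell\ge sN^{1-O(\gamma)}$.

**THEOREM 6.2.** *There is a constant $C$ with the following property. If a blind reduction exists with $\ell\ge C\,sN\log N\log m$, then coNP ⊆ AM and the polynomial hierarchy collapses.*

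**PROOF.** Choose $D=O(s\log N)$ so that formulas of size at most $s$ compute at most $2^D$ functions. Call a labeling of a set of points *realized* if it is contained in some possible output for $\varphi$. Call the set *shattered* if all its labelings are realized.

Suppose that $\varphi$ is unsatisfiable and that no output gives one point both labels. We claim that some set of $D+2$ points is shattered.

Assume not. Then on any set of points, the realized labelings form a family of VC dimension at most $D+1$. We use the one-inclusion theorem [12]. For a finite family of this dimension, it gives a deterministic rule that predicts the label of each point from the labels of the others. For every member of the family, the rule errs at no more than $2(D+1)$ points.

Put $j=6(D+1)$. A sequence of $j$ labeled examples defines a predictor. At a point in the sequence, it repeats the label. At any other point, it applies the rule to the set consisting of that point and those in the sequence, answering 0 if the rule does not apply.

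Fix an output of the reduction and any distribution on its examples. By symmetry among $j+1$ independent draws, the predictor built from $j$ draws has expected error at most $2(D+1)/(j+1)<1/3$. By the minimax theorem, there is a distribution on sequences whose predictor errs on each example of the output with probability at most $1/3$. By Hoeffding's inequality, the majority of some $O(\log m)$ such predictors is correct on all $m$ examples.

This majority is described by listing its sequences, in $O(jN\log m)$ bits. These descriptions form a single representation, depending only on $\varphi$, in which every output has a consistent program of that length. For large $C$ this contradicts Definition 6.1, and the claim follows.

We now give a protocol for unsatisfiability. Merlin may send coins on which the reduction gives one point both labels, and then Arthur accepts. Otherwise:

1. Merlin sends $D+2$ distinct points.
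2. Arthur labels them uniformly at random.
3. Merlin sends coins for the reduction, and Arthur accepts if its output contains that labeling.

If $\varphi$ is unsatisfiable, Merlin can always succeed. If $\varphi$ is satisfiable, no output is contradictory and at most $2^D$ labelings are realized, so he succeeds with probability at most $1/4$. A constant-round protocol of this kind places coNP in AM [5], which collapses the polynomial hierarchy [8]. □

## 7. *Conclusion*

For μ-formulas, the hardness found in [23] survives every change of feasible representation that keeps the hypothesis short. Unless R = NP, an efficient learner must sometimes exceed the size of the target by a factor close to the number of variables. This holds both for very small targets and for targets of unrestricted size. Blind reductions cannot establish a substantially larger factor unless the polynomial hierarchy collapses.

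Several questions remain. Does R ≠ NP give the bound $s^cN^{1-\gamma}$ when the target is a DNF formula? Our targets compute parities that are too long for small DNF. Does the factor $N^{1-\gamma}$ hold at every intermediate size $s=N^\alpha$? Finally, can a worst-case reduction exploit the running time of the hypothesis, and so pass the limit of Theorem 6.2?
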